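\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{cond}{Condition}
\newtheorem{rem}{Remark}
\def\Pr{\operatorname{Pr}}
\def\Var{\operatorname{Var}}
\def\tr{\operatorname{tr}}
\def\eps{\varepsilon}
\def\ha{\widehat{\alpha}_N}
\def\hu{\widehat{u}}
\def\hU{\widehat{U}}
\def\hG{\widehat{G}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}

\title{A Sharp Berry--Esseen Bound for Quantile Residual Lifetime Regression with Multivariate Failure Time Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal quantile residual lifetime (QRL) regression relates covariates to the remaining lifetimes of correlated, right-censored units. Yu, Xiang and Jeong showed that its Kaplan--Meier weighted estimator is asymptotically normal. We determine the worst-case accuracy of this approximation. For cluster sizes $m_1,\ldots,m_n$ and a nondegenerate score variance, the error over all convex sets is at most a constant times $\sum_i m_i^3/(\sum_i m_i^2)^{3/2}$. A matching lower bound holds for every list of cluster sizes and every quantile level. For $N$ observations in clusters of bounded size the rate is $N^{-1/2}$, with no logarithmic factor, although the remainder in the linear expansion of the normalized estimator is in general of order $N^{-1/4}$. No model is imposed on the dependence among the failure times, censoring times and covariates of a cluster, and no lattice or Cram\'er condition is imposed on the design.
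\end{abstract}

\section{Introduction}

A patient who has reached a follow-up visit without an event usually wants to know how much event-free time remains. Quantiles of the residual lifetime answer this question on the original time scale. In many studies the event times come in groups, such as several diseases of one person or the patients of one center. The groups are often unequal in size, and little is known about the dependence inside them. Inference then rests on a normal approximation, and one would like to know how its accuracy depends on the number and sizes of the groups.

Regression for residual life quantiles of independent subjects was developed by \citet{jung2009} and \citet{li2016}, and \citet{ahn2016} compared such quantiles in clustered samples through pseudo-values. \citet{yu2025} extended the estimating equation of \citet{li2016} to multivariate failure times. Their main result, Theorem 2, states that the estimator is asymptotically normal when the cluster sizes are bounded and the censoring times are independent. For uncensored data, \citet{hagemann2017} obtained the limit of the quantile regression process with bounded clusters. \citet{hansen2019} treated smooth estimators with growing clusters, and \citet{yomakou2026} accommodate arbitrarily large clusters by averaging the score within each of them. These are limit theorems, whereas our concern is the size of the approximation error.

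Earlier work on that error follows three routes. The first applies to a scalar parameter, where monotonicity turns a statement about the estimator into one about a sum. It gives the rate $N^{-1/2}$ for sample quantiles \citep{reiss1974,lahiri2009}; see also \citet{bentkus1997} for scalar M-estimators. This inversion is not available with several coefficients. The second route bounds the remainder of a Bahadur representation \citep{he1996,pan2021,shao2022}. For a discontinuous score the normalized remainder has exact order $N^{-1/4}$ \citep{kiefer1967}, so bounds based on its size stop at that order. The third route starts from the exact density of a regression quantile \citep{bassett1978}. \citet{deangelis1993} derived Edgeworth expansions for $L_1$ regression that combine lattice and nonlattice components. \citet{portnoy2012}, whose result is the closest to ours, approximated regression quantiles with an error within a power of $\log N$ of $N^{-1/2}$. Both papers concern independent uncensored responses and place additional conditions on the design. In the present problem the exact density formula breaks down. The Kaplan--Meier weights tie all observations together, and the members of a cluster need not have a joint density.

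In this paper we strengthen Theorem 2 of \citet{yu2025} to a finite-sample bound for the same estimator. The bound is a constant times the Lyapunov ratio of the cluster sizes, it is uniform over convex sets, and its order cannot be improved for any list of sizes. It also allows dependent censoring times within a cluster. We know of no earlier bound of this order for a vector of censored or clustered quantile regression coefficients. For ordinary quantile regression it gives the rate $N^{-1/2}$ under a bounded design and locally Lipschitz densities, without the logarithmic loss of \citet{portnoy2012}.

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds and a consequence for Wald tests. Section 4 presents the example behind the lower bound, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

\section{Methodology}

\subsection{Data and marginal QRL regression model}

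There are $n$ independent clusters with nonrandom sizes $m_1,\ldots,m_n$, and $N=\sum_i m_i$. Member $j$ of cluster $i$ has a failure time $T_{ij}$, a censoring time $C_{ij}$ and a covariate vector $X_{ij}\in\mathbb{R}^p$, which may be random or fixed. We observe
\[
O_{ij}=(Y_{ij},\Delta_{ij},X_{ij}),\qquad Y_{ij}=\min(T_{ij},C_{ij}),\quad \Delta_{ij}=I(T_{ij}\le C_{ij}).
\]
The clusters need not be identically distributed.

Fix a time $t_0\ge0$ and a level $\tau\in(0,1)$. Put $e_{ij}=\log(T_{ij}-t_0)-X_{ij}^T\alpha_0$ if $T_{ij}>t_0$, and $e_{ij}=\infty$ otherwise. The marginal QRL model is
\begin{equation}\label{eq:model}
\Pr(e_{ij}\le0\mid X_{ij})=\tau\Pr(T_{ij}>t_0\mid X_{ij}).
\end{equation}
The cluster sizes enter our results through
\begin{equation}\label{eq:sizes}
s=\Big(\sum_i m_i^2\Big)^{1/2},\qquad \eps=\frac{\sum_i m_i^3}{s^3}.
\end{equation}

\subsection{Estimation procedure}

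Let $\hG$ be the Kaplan--Meier estimator of the censoring survival function, computed from all $N$ pairs $(Y_{ij},1-\Delta_{ij})$. Write $\widehat w_{ij}=\Delta_{ij}\hG(t_0)/\hG(Y_{ij})$, with $\widehat w_{ij}=0$ when $\Delta_{ij}=0$. The estimating function of \citet{yu2025} is
\begin{equation}\label{eq:score}
S_N(\alpha)=\frac1N\sum_{i,j}X_{ij}I(Y_{ij}>t_0)\left[\widehat w_{ij}I\{Y_{ij}\le t_0+\exp(X_{ij}^T\alpha)\}-\tau\right].
\end{equation}
We use a strict inequality at $t_0$ so that every logarithm is finite. The vector $S_N(\alpha)$ is a subgradient at $\alpha$ of the convex function
\[
\cM(\alpha)=\frac1N\sum_{i,j}I(Y_{ij}>t_0)\left[\widehat w_{ij}\{X_{ij}^T\alpha-\log(Y_{ij}-t_0)\}_+-\tau X_{ij}^T\alpha\right].
\]
Up to an additive constant, $\cM$ is the criterion of their linear program when its artificial responses lie above the fit.

Throughout, $\ha$ is any measurable choice of a minimizer of $\cM$, defined arbitrarily if there is none. The minimization may be over $\mathbb{R}^p$ or over any set containing the ball $|\alpha-\alpha_0|\le c_0$, with $c_0$ as below. We work with minimizers because the weaker requirement $S_N(\ha)=o(N^{-1/2})$ does not determine a rate of approximation.

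\section{Asymptotic Properties and Inference}

\subsection{Accuracy of the normal approximation}

We impose four conditions, with a constant $c_0\in(0,1]$ and a time $L>t_0$ common to all $i,j$. Matrix inequalities refer to the positive semidefinite order.

\begin{cond}\label{c:support}
Almost surely, $|X_{ij}|\le 1/c_0$ and $t_0+\exp(X_{ij}^T\alpha_0+c_0)\le L$. The function $y(t)=N^{-1}\sum_{i,j}\Pr(Y_{ij}\ge t)$ satisfies $y(L)\ge c_0$.
\end{cond}

\begin{cond}\label{c:cens}
Each $C_{ij}$ is independent of $(T_{ij},X_{ij})$, has survival function $G$, and has no atom in $[0,L]$.
\end{cond}

\begin{cond}\label{c:dens}
Given $X_{ij}$, the law of $e_{ij}$ has a density $f_{ij}(\cdot\mid X_{ij})$ on $[-c_0,c_0]$. This density and its Lipschitz constant are at most $1/c_0$. Moreover,
\[
\Lambda_N=\frac1N\sum_{i,j}E\{f_{ij}(0\mid X_{ij})X_{ij}X_{ij}^T\}\ge c_0I_p .
\]
\end{cond}

To state the last condition, let $H=-\log G$ and define
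\begin{align*}
M_{ij}(t)&=I(Y_{ij}\le t,\Delta_{ij}=0)-\int_0^tI(Y_{ij}\ge v)\,dH(v),\\
\mu(t)&=\frac{G(t_0)}N\sum_{i,j}E\{X_{ij}I(T_{ij}\ge t,\ e_{ij}\le0)\}.
\end{align*}
The contribution of cluster $i$ to the linearized score is $\omega_i=\psi_i+\eta_i$, where
\[
\psi_i=\sum_jX_{ij}\Big\{\frac{\Delta_{ij}G(t_0)}{G(Y_{ij})}I(e_{ij}\le0)-\tau I(Y_{ij}>t_0)\Big\},\qquad
\eta_i=\sum_j\int_{(t_0,L]}\frac{\mu(t)}{y(t)}\,dM_{ij}(t).
\]

\begin{cond}\label{c:var}
$\Omega=s^{-2}\sum_i\Var(\omega_i)\ge c_0I_p$.
\end{cond}

Conditions \ref{c:support} and \ref{c:dens} follow from the support, design and density conditions of \citet{yu2025} when those are read with uniform constants and $N$ is large. Condition \ref{c:cens} makes the continuity of $G$ explicit, but it concerns only one member at a time. In particular, a whole cluster may share one censoring time. No rate of convergence is assumed for $\hG$. For bounded cluster sizes, Condition \ref{c:var} says that $\Sigma_N=N^{-1}\sum_i\Var(\omega_i)$ is uniformly nonsingular, as Wald inference requires. The sandwich matrix is
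\[
V_N=J^{-1}\Sigma_NJ^{-1},\qquad J=G(t_0)\Lambda_N .
\]

\begin{thm}\label{t:upper}
(Berry--Esseen bound.) Under model \eqref{eq:model} and Conditions \ref{c:support}--\ref{c:var}, there is a constant $C$ depending only on $p$ and $c_0$ such that
\begin{equation}\label{eq:main}
\sup_{A}\left|\Pr\{N^{1/2}(\ha-\alpha_0)\in A\}-\Pr\{\mathcal N(0,V_N)\in A\}\right|
\le C\,\frac{\sum_i m_i^3}{(\sum_i m_i^2)^{3/2}},
\end{equation}
where the supremum is over all convex Borel sets $A\subset\mathbb{R}^p$.
\end{thm}

\begin{thm}\label{t:lower}
(Sharpness.) For each $\tau\in(0,1)$ there are constants $c_0,c>0$ with the following property. For every $t_0$, $n$ and $m_1,\ldots,m_n$, some law with $p=1$ satisfies \eqref{eq:model} and Conditions \ref{c:support}--\ref{c:var}, and under this law the smallest minimizer $\ha$ obeys
\[
\sup_x\left|\Pr\{N^{1/2}(\ha-\alpha_0)\le x\}-\Pr\{\mathcal N(0,V_N)\le x\}\right|
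\ge c\,\frac{\sum_i m_i^3}{(\sum_i m_i^2)^{3/2}} .
\]
\end{thm}

The proof of Theorem \ref{t:upper} does not compare the estimator with a sum. Instead we smooth the score of cluster $i$ with the very small bandwidth $m_i/N$ and equate the total score to a small independent random vector. The root of this auxiliary equation has a density that is the expectation of a kernel times a Jacobian. The kernel has a compactly supported Fourier transform, which removes the need for a lattice condition. Since the density has mass at most one, it is enough to bound it from below. We may therefore discard the terms of the Jacobian that involve two members of one cluster, which are the terms that would call for a joint density. Finally, we return from the auxiliary root to $\ha$ by dividing the clusters into six blocks. Every error term leaves one block unused, and the randomness in that block prevents a logarithmic loss.

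Several ingredients are borrowed. Density formulas for minimum contrast estimators appear in \citet{skovgaard1990}, and the change of variables for a randomly tilted convex criterion is used by \citet{chaudhuri2011}. Combining a density formula with a local limit theorem is the idea of \citet{bassett1978} and \citet{portnoy2012}. The Fourier estimates are of the classical kind in \citet{bhattacharya1976}. Reserving part of the sample is a familiar device in Berry--Esseen theory for $U$-statistics \citep{callaert1978}.

\begin{rem}
Since $s^2\ge N$, we always have $\eps\le N^{-1/2}\max_im_i$. Bounded cluster sizes thus give the rate $N^{-1/2}$, and convergence of $V_N$ then gives the normal limit of \citet{yu2025}. Those authors also mention an extension to $m_i=o(n^{\varrho})$ with $\varrho<1/5$, under a design condition that amounts to $s^2=O(N)$. If $s^2=O(N)$ and $\Sigma_N$ is uniformly nonsingular, Theorem \ref{t:upper} needs only $\max_im_i=o(N^{1/2})$ for the error to vanish. It gives the full rate $N^{-1/2}$ whenever $\sum_im_i^3=O(N)$.
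\end{rem}

\begin{rem}
Without censoring, $\hG\equiv1$ and $\eta_i=0$, and the requirements involving $L$ play no part in the proof. If also $t_0=0$ and $m_i\equiv1$, then $\ha$ is the ordinary regression quantile of $\log T$ on $X$. In that case $\Omega\ge\tau(1-\tau)c_0^2I_p$. The rate $N^{-1/2}$ then follows from bounded covariates and Condition \ref{c:dens} alone, with a constant that also depends on $\tau$.
\end{rem}

\subsection{Inference}

Let $\widehat V$ be any symmetric estimator of $V_N$, and let $B$ be a $q\times p$ matrix of rank $q$. The Wald statistic for $B\alpha_0$ is
\[
\mathcal W_N=N(\ha-\alpha_0)^TB^T(B\widehat VB^T)^{-1}B(\ha-\alpha_0),
\]
with an arbitrary value if the inverse does not exist.

\begin{cor}\label{cor:wald}
Under the assumptions of Theorem \ref{t:upper}, for every $\delta\in(0,1/2]$,
\[
\sup_x|\Pr(\mathcal W_N\le x)-\Pr(\chi^2_q\le x)|\le C(\eps+\delta)+\Pr\big(\|V_N^{-1/2}\widehat VV_N^{-1/2}-I_p\|>\delta\big),
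\]
where $\|\cdot\|$ is the operator norm and $C$ depends only on $p$ and $c_0$.
\end{cor}

Any error in the level of a Wald test beyond order $\eps$ is therefore due to variance estimation. The discontinuity of \eqref{eq:score} contributes no separate term of order $N^{-1/4}$.

\section{An illustrative example}

The following two laws establish Theorem \ref{t:lower}. Take $X_{ij}=1$, $\alpha_0=0$, $T_{ij}=t_0+\exp(e_{ij})$ and $C_{ij}=t_0+\exp(2)$. Put $a_\tau=\min(\tau,1-\tau)/2$. Cluster $i$ has a frailty $\pi_i$, equal to $\tau+2a_\tau$ with probability $1/3$ and to $\tau-a_\tau$ with probability $2/3$. Its mean is $\tau$, its variance is $2a_\tau^2$, and its third central moment is $2a_\tau^3$.

Under \emph{Law 1}, the errors of cluster $i$ are independent given $\pi_i$. Each is uniform on $(-\tau,0)$ with probability $\pi_i$ and uniform on $(0,1-\tau)$ otherwise. Under \emph{Law 2}, each error $e$ of Law 1 is replaced by $e+e^2/4$. No observation is censored under either law.

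The two laws have the same $V_N$, and they display two sources of error. Curvature of the marginal distribution function contributes a term of order $s/N$. Skewness of the frailty contributes a term of order $\eps$, which is much larger when the sizes are very unequal.

For $n$ clusters of any common size, both orders equal $n^{-1/2}$. For $n-1$ singletons and one cluster of size $m\le n^{1/2}$, the ratio $\eps$ is of order $n^{-1/2}+m^3n^{-3/2}$. A single cluster of size up to $n^{1/3}$ thus leaves the worst-case rate unchanged, and a larger one slows it.

\section{Discussion}

Theorems \ref{t:upper} and \ref{t:lower} show that the normal approximation for the marginal QRL estimator has the same worst-case accuracy as the classical one for a weighted sum with weights $m_i$. The discontinuous score and the estimated censoring weights affect only the constant.

The results have limits. We have not tracked the dependence of the constant on $p$. When $s^2/N$ diverges, Condition \ref{c:var} requires the correlation of the scores within clusters to persist in every direction, so large clusters with weak dependence are not covered. Censoring that depends on covariates is also outside the theorem. Finally, Corollary \ref{cor:wald} does not supply a rate for any particular variance estimator. Such a rate must be established separately for each of the three estimators of \citet{yu2025}.

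\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Technical Proofs}

Write $\varphi_Q$ for the $\mathcal N(0,Q)$ density and $\varpi(x)=(1+|x|)^{-p-1}$. For a function $g$ on $\mathbb{R}^p$, put $g_\eps(x)=\eps^{-p}g(x/\eps)$. We begin with a local limit estimate that does not involve the survival model.

\begin{lem}\label{l:llt}
Let $K\ge1$. There are constants $\eps_0,C>0$ and a Schwartz probability density $\kappa$ on $\mathbb{R}^p$, depending only on $p$ and $K$, with the following property. Let $0<\eps\le\eps_0$, and let $Z=\sum_iZ_i$ be a finite sum of independent centered vectors with
\[
|Z_i|\le a_i,\qquad \sum_ia_i^2\le K,\qquad \sum_ia_i^3\le K\eps,\qquad Q=\Var Z\ge K^{-1}I_p .
\]
Then, for all $x$,
\[
|E\kappa_\eps(x+Z)-\varphi_Q(x)|\le C\eps\,\varpi(x),\qquad E\varpi_\eps(x+Z)\le C .
\]
\end{lem}

\begin{proof}
Put $\gamma=1/(8K^2)$. Take a nonzero, smooth, even, nonnegative function supported in $|t|\le\gamma/2$, and let $\kappa$ be the normalized square of its Fourier transform. Then $\kappa(0)>0$, and the characteristic function $\widehat\kappa$ is smooth and supported in $|t|\le\gamma$.

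Let $f_i$ be the characteristic function of $-Z_i$, let $Q_i=\Var Z_i$, and let $g_i(t)=\exp(-t^TQ_it/2)$. With an independent copy $Z_i'$ of $Z_i$,
\[
|f_i(t)|^2=E\cos\{t^T(Z_i-Z_i')\}\le1-t^TQ_it+\tfrac43a_i^3|t|^3 .
\]
Hence $\max(|f_i|,g_i)\le\exp(-t^TQ_it/2+a_i^3|t|^3)$. Since $a_i^2\le(K\eps)^{2/3}$, deleting a set $I$ of at most $p+2$ indices leaves $\sum_{i\notin I}Q_i\ge I_p/(2K)$ when $\eps_0$ is small. Therefore
\begin{equation}\label{eq:prod}
\prod_{i\notin I}\max\{|f_i(t)|,g_i(t)\}\le\exp\{-|t|^2/(8K)\},\qquad |t|\le\gamma/\eps .
\end{equation}

The laws with characteristic functions $f_i$ and $g_i$ are centered and have the same covariance. Their absolute moments of order $l$ are at most $C_la_i^l$. Taylor's formula for the exponential thus gives, for multi-indices $\beta$ with $|\beta|\le p+1$,
\[
|\partial^\beta(f_i-g_i)|\le Ca_i^3(1+|t|)^3,\qquad
|\partial^\beta f_i|+|\partial^\beta g_i|\le Ca_i^2(1+|t|)\quad\text{if }\beta\ne0 .
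\]
Now differentiate the identity
\[
\prod_if_i-\prod_ig_i=\sum_i(f_i-g_i)\prod_{l<i}f_l\prod_{l>i}g_l .
\]
In each resulting term, at most $p+1$ factors other than $f_i-g_i$ carry derivatives. Sum over their indices using $\sum_la_l^2\le K$, and bound the remaining factors by \eqref{eq:prod}. For $|t|\le\gamma/\eps$ this yields
\[
\Big|\partial^\beta\Big(\prod_if_i-\prod_ig_i\Big)\Big|\le C\eps(1+|t|)^{p+4}\exp\{-|t|^2/(8K)\}.
\]
The function $\widehat\kappa(\eps t)-1$ and its derivatives up to order $p+1$ are bounded by $C\eps(1+|t|)$. It follows that
\[
\int\Big|\partial^\beta\Big\{\widehat\kappa(\eps t)\prod_if_i(t)-e^{-t^TQt/2}\Big\}\Big|\,dt\le C\eps,\qquad|\beta|\le p+1 .
\]
The expression in braces is the Fourier transform of $E\kappa_\eps(x+Z)-\varphi_Q(x)$, so Fourier inversion proves the first claim.

In particular, $\sup_xE\kappa_\eps(x+Z)\le C$. The density $\kappa$ has positive mass in the unit ball, so $\varpi\le C\,\varpi*\kappa$ and hence $\varpi_\eps\le C\,\varpi_\eps*\kappa_\eps$. Since $\varpi$ is integrable, the second claim follows.
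\end{proof}

\subsection*{Notation and the auxiliary score}

Until the proof of Theorem \ref{t:lower}, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $p$ and $c_0$. The left side of \eqref{eq:main} is at most one, so we may assume that $\eps$ is smaller than any given constant of this kind.

Put $b=s/N$ and $h_i=m_i/N$. From $s^2\ge N$ and the Cauchy--Schwarz inequality $s^4\le N\sum_im_i^3$, we have
\begin{equation}\label{eq:scales}
1/s\le b\le\eps\le1,\qquad m_i/s\le\eps^{1/3},\qquad h_i\le b,\qquad \sum_ih_i^2=b^2 .
\end{equation}
Define
\[
\hu=(\ha-\alpha_0)/b,\quad \hU(u)=S_N(\alpha_0+bu)/b,\quad \Gamma=J^{-1}\Omega J^{-1},\quad \cB=\{u:|u|\le\eps^{-1/4}\}.
\]
Since $V_N=Nb^2\Gamma$, it suffices to compare $\hu$ with $\mathcal N(0,\Gamma)$.

We have $G(L)\ge y(L)\ge c_0$, so $|\psi_i|+|\eta_i|\le Cm_i$. The eigenvalues of $J$, $\Omega$ and $\Gamma$ therefore lie in $[c,C]$. Condition \ref{c:cens} gives $EM_{ij}(t)=0$ for $t\le L$, and so $E\eta_i=0$. Let
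\[
w_{ij}=\Delta_{ij}I(e_{ij}\le c_0)\,G(t_0)/G(Y_{ij}).
\]
If $w_{ij}\neq0$, then $t_0<Y_{ij}\le L$. Thus $0\le w_{ij}\le1/c_0$ and
\begin{equation}\label{eq:ipw}
E(w_{ij}\mid T_{ij},X_{ij})=G(t_0)I(e_{ij}\le c_0).
\end{equation}

Let $k(x)=(1-|x|)_+$ and $\chi(x)=\int_{-\infty}^xk(v)\,dv$. The auxiliary score is $U=\sum_iU_i$, where
\[
U_i(u)=\frac1s\sum_jX_{ij}\Big\{w_{ij}\,\chi\Big(\frac{bX_{ij}^Tu-e_{ij}}{h_i}\Big)-\tau I(Y_{ij}>t_0)\Big\}+\frac{\eta_i}s .
\]
The $U_i$ are independent, and $|U_i|\le Cm_i/s$. The map $U$ is the gradient of a twice continuously differentiable convex function on $\mathbb{R}^p$, and
\[
\nabla U(u)=\sum_{i,j}z_{ij}X_{ij}X_{ij}^T,\qquad z_{ij}=\frac{w_{ij}}{m_i}\,k\Big(\frac{bX_{ij}^Tu-e_{ij}}{h_i}\Big)\ge0 .
\]
For $u\in\cB$ we have $|bX_{ij}^Tu|+h_i\le C\eps^{3/4}<c_0$, and
\begin{align}
EU(u)&=Ju+O\{b(1+|u|)^2\},\label{eq:mean}\\
\Var U_i(u)&=s^{-2}\Var\omega_i+O\{(m_i/s)^2\,b(1+|u|)\},\label{eq:var}\\
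E(z_{ij}\mid X_{ij})&=N^{-1}\left[G(t_0)f_{ij}(0\mid X_{ij})+O\{b(1+|u|)\}\right].\label{eq:z}
\end{align}
To see \eqref{eq:mean}, use \eqref{eq:model} and \eqref{eq:ipw}. They show that the expression in braces in $U_i$ has conditional mean
\[
G(t_0)\int k(v)\int_0^{bX_{ij}^Tu-h_iv}f_{ij}(e\mid X_{ij})\,de\,dv
\]
given $X_{ij}$. Then apply the Lipschitz condition and the symmetry of $k$. For \eqref{eq:var}, note that member $j$ contributes to $U_i(u)-\omega_i/s$ only if $|e_{ij}|\le|bX_{ij}^Tu|+h_i$. Hence $E|U_i(u)-\omega_i/s|\le C(m_i/s)b(1+|u|)$, while both vectors are bounded by $Cm_i/s$. Formula \eqref{eq:z} follows from \eqref{eq:ipw} and $h_i/m_i=1/N$.

Next we divide the clusters into six blocks. Both $\Omega$ and $\Lambda_N$ are sums over clusters, with terms of norm at most $C(m_i/s)^2$ and $Ch_i$ respectively. Assign the clusters to the blocks independently and uniformly at random. The share of $\Omega$ in a block then has mean $\Omega/6$ and mean squared deviation at most $C\sum_i(m_i/s)^4\le C\eps$. The share of $\Lambda_N$ has mean $\Lambda_N/6$ and mean squared deviation at most $Cb^2$. Hence some nonrandom partition makes all twelve shares at least $(c_0/12)I_p$. We fix such a partition, and write $U^{(g)}$ for the sum of the $U_i$ over block $g$.

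By \eqref{eq:scales} and \eqref{eq:var}, a single $K=K(p,c_0)$ makes Lemma \ref{l:llt} applicable, for every $u\in\cB$, to two kinds of sums of $U_i(u)-EU_i(u)$. These are the sum over any one block and the sum over all clusters except $p$ of them. Fix the corresponding $\kappa$, and put
\[
\rho(u)=\kappa_\eps\{U(u)\}\det\nabla U(u)\ge0 .
\]

\begin{lem}\label{l:dens}
For every sample, $\int_{\mathbb{R}^p}\rho(u)\,du\le1$. For every $u\in\cB$,
\[
E\rho(u)\ge\varphi_\Gamma(u)-C\eps\,\varpi(u).
\]
\end{lem}

\begin{proof}
The area formula \citep[Section 3.3]{evans1992} gives
\[
\int\rho(u)\,du=\int\kappa_\eps(x)\,\#\{u:U(u)=x\}\,dx .
\]
Each set $\{u:U(u)=x\}$ is the set of minimizers of a convex function. If it has two points, it contains a segment on which $\nabla U$ is singular, so $x$ is a critical value. The critical values of a continuously differentiable map from $\mathbb{R}^p$ to itself form a null set, by Sard's theorem. This proves the first claim.

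Fix $u\in\cB$. For a $p$-tuple $\mathbf a=(a_1,\ldots,a_p)$ of members, that is, of index pairs $(i,j)$, put
\[
W_{\mathbf a}=\frac1{p!}\det(X_{a_1},\ldots,X_{a_p})^2\,z_{a_1}\cdots z_{a_p}\ge0 .
\]
Let $\overline W_{\mathbf a}$ be the expectation of this expression when the $p$ pairs $(X_{a_l},z_{a_l})$ are replaced by independent copies. The Cauchy--Binet formula and its integral form give
\[
\det\nabla U=\sum_{\mathbf a}W_{\mathbf a},\qquad \det E\nabla U=\sum_{\mathbf a}\overline W_{\mathbf a}.
\]
By \eqref{eq:z}, $\overline W_{\mathbf a}\le CN^{-p}$ and $E\nabla U=J+O\{b(1+|u|)\}$. Let $\mathcal A$ be the set of tuples whose members lie in $p$ different clusters. At most $p^2s^2N^{p-2}=p^2b^2N^p$ tuples lie outside $\mathcal A$, and $EW_{\mathbf a}=\overline W_{\mathbf a}$ on $\mathcal A$. Therefore
\begin{equation}\label{eq:det}
\sum_{\mathbf a\in\mathcal A}EW_{\mathbf a}=\det J+O\{\eps(1+|u|)\}.
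\end{equation}

Take $\mathbf a\in\mathcal A$, let $I$ be its set of clusters, and put $\theta_{\mathbf a}=\sum_{i\in I}m_i/s\le p\eps^{1/3}$. Write $U(u)=x+Z$, where $Z=\sum_{i\notin I}\{U_i(u)-EU_i(u)\}$. Both $x$ and $W_{\mathbf a}$ are functions of the clusters in $I$, and $Z$ is independent of those clusters. With $Q=\Var Z$, equations \eqref{eq:mean} and \eqref{eq:var} give
\[
|x-Ju|+\|Q-\Omega\|\le C\{\eps(1+|u|)^2+\theta_{\mathbf a}\}\le C\eps^{1/3}.
\]
In particular $\varpi(x)\le C\varpi(u)$. On the segment joining $(x,Q)$ to $(Ju,\Omega)$, the derivatives of the normal density in its argument and its covariance are bounded by $C\exp(-c|u|^2)$. Lemma \ref{l:llt} and the mean value theorem now yield
\[
E[\kappa_\eps\{U(u)\}\mid\text{clusters in }I]\ge\varphi_\Omega(Ju)-C(\eps+\theta_{\mathbf a})\varpi(u).
\]
Multiply by $W_{\mathbf a}$, take expectations, and sum over $\mathcal A$. The omitted tuples contribute nonnegative amounts to $E\rho(u)$. Moreover,
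\[
\sum_{\mathbf a\in\mathcal A}(\eps+\theta_{\mathbf a})EW_{\mathbf a}\le C\eps+C\sum_i\frac{m_i}{N}\cdot\frac{m_i}s=C(\eps+b)\le C\eps .
\]
The claim follows from \eqref{eq:det} and the identity $\varphi_\Omega(Ju)\det J=\varphi_\Gamma(u)$.
\end{proof}

The next lemma compares the actual and auxiliary scores. It also records how many blocks each error term uses.

\begin{lem}\label{l:km}
There is an event $\cE$ with $\Pr(\cE^c)\le C\eps$ such that, for every $u\in\cB$,
\[
|\hU(u)-U(u)|\le\eps(1+|u|)\sum_{l\ge1}\xi_l\quad\text{on }\cE .
\]
The sum has at most $C$ terms. Each $\xi_l=\xi_l(u)$ is nonnegative, is a function of the data in at most three blocks, and satisfies $E\xi_l^2\le C$.
\end{lem}

\begin{proof}
Let $P_N$ be the empirical measure of the $O_{ij}$, let $P=EP_N$, and write $\nu=P_N-P=\sum_{g=1}^6\nu_g$ according to the blocks. Each $\nu_g$ is a sum of independent centered signed measures, one for each of its clusters. The measure for cluster $i$ has total variation at most $2h_i$.

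\emph{Two moment bounds.} For $d\le3$ and any measurable kernel $F$ with $|F|\le1$,
\begin{equation}\label{eq:multi}
E\Big|\int F\,d(\nu_{g_1}\otimes\cdots\otimes\nu_{g_d})\Big|^2\le Cb^{2d}.
\end{equation}
Indeed, expand the square as a sum over $2d$ cluster indices. A term has mean zero if some index occurs exactly once. The other terms are grouped according to which indices coincide, and each group is bounded using $\sum_ih_i^l\le b^l$ for $l\ge2$.

Next let
\[
D_g=\sup_{t\le L}|\nu_g(Y\ge t)|+\sup_{t\le L}|\nu_g(Y\le t,\Delta=0)|,\qquad D=\sum_gD_g .
\]
We claim that
\begin{equation}\label{eq:D}
ED_g^4\le Cb^4 .
\end{equation}
Select one member of each cluster uniformly at random, and give it mass $h_i$. Averaging the centered weighted empirical measure of these members over the selection returns $\nu_g$. By Jensen's inequality it suffices to treat this measure, which has one observation per cluster. Symmetrize it with random signs and order the observations. Each supremum is then at most the largest absolute partial sum of a series $\sum_i\pm h_i$. Doob's inequality bounds the fourth moment of that maximum by $C(\sum_ih_i^2)^2$, which proves \eqref{eq:D}.

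Let $\cE$ be the event that $D\le c_0/2$ and that no two clusters share a censoring time in $[0,L]$. The second requirement holds almost surely by Condition \ref{c:cens}. Hence $\Pr(\cE^c)\le Cb^4\le C\eps$.

\emph{Expansion of the weights.} Put $\widehat y(t)=P_N(Y\ge t)$ and
\[
\overline M(t)=\frac1N\sum_{i,j}M_{ij}(t)=\nu(Y\le t,\Delta=0)-\int_0^t\nu(Y\ge v)\,dH(v).
\]
On $[0,L]$, the function $\overline M$ has total variation at most $C$ and supremum norm at most $CD$. For $t\in[t_0,L]$ define
\[
R_1(t)=\int_{(t_0,t]}\frac{d\overline M}{y},\qquad R_2(t)=\int_{(t_0,t]}\frac{\widehat y-y}{y^2}\,d\overline M .
\]
Both are $O(D)$; for $R_1$, integrate by parts and use the monotonicity of $1/y$. The variable $R_1(t)$ is linear in $\nu$ and $R_2(t)$ is bilinear, with kernels bounded uniformly in $t$.

On $\cE$ we have $\widehat y\ge c_0/2$ on $[0,L]$. The Nelson--Aalen estimator $\widehat H$ of $H$ then satisfies
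\[
\int_{(t_0,t]}d(\widehat H-H)=\int_{(t_0,t]}\frac{d\overline M}{\widehat y}=R_1(t)-R_2(t)+O(D^2).
\]
Each jump of $\widehat H$ in $[0,L]$ is caused by a single cluster, and the jumps caused by cluster $i$ total at most $2h_i/c_0\le1/2$. The squared jumps therefore sum to $O(b^2)$. Taking logarithms in the product defining $\hG$, and then exponentiating, gives uniformly in $t\in[t_0,L]$
\begin{equation}\label{eq:km}
\frac{\hG(t_0)}{\hG(t)}=\frac{G(t_0)}{G(t)}\left\{1+R_1(t)-R_2(t)+O(D^2+b^2)\right\}.
\end{equation}

\emph{Comparison of the scores.} Put $q_u(O_{ij})=X_{ij}w_{ij}I(e_{ij}\le bX_{ij}^Tu)$. This is a bounded function of the observation, and it vanishes unless $t_0<Y_{ij}\le L$. Fubini's theorem and \eqref{eq:ipw} give $P\{q_0R_1(Y)\}=N^{-1}\sum_i\eta_i$. Substituting \eqref{eq:km} into \eqref{eq:score}, we obtain on $\cE$
\begin{align*}
b\{\hU(u)-U(u)\}={}&P\{(q_u-q_0)R_1(Y)\}+\nu\{q_uR_1(Y)\}-P\{q_uR_2(Y)\}\\
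&-\nu\{q_uR_2(Y)\}+O\Big(\sum_gD_g^2+b^2\Big)+O\Big(\frac1N\sum_in_i\Big),
\end{align*}
where $n_i=\sum_jI(|e_{ij}-bX_{ij}^Tu|\le h_i)$ counts the members affected by smoothing.

The first term is linear in $\nu$, with a kernel bounded by $CP|q_u-q_0|\le Cb|u|$. The next two terms are bilinear and the fourth is trilinear, all with bounded kernels. Substitute $\nu=\sum_g\nu_g$ in these four terms. By \eqref{eq:multi}, they split into a bounded number of pieces, each involving at most three blocks and having $L_2$ norm at most $Cb^2(1+|u|)$. By \eqref{eq:D}, each $D_g^2$ has $L_2$ norm at most $Cb^2$.

Finally, $n_i\le m_i$ and $En_i\le Cm_ih_i$. The sum of the $n_i$ over a block therefore satisfies
\[
E\Big(\frac1N\sum_in_i\Big)^2\le\frac C{N^2}\Big\{\sum_im_i^2h_i+\Big(\sum_im_ih_i\Big)^2\Big\}=C(\eps b^3+b^4)\le C\eps^2b^2 .
\]
Dividing the absolute value of each piece by $b\eps(1+|u|)$ gives the variables $\xi_l$.
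\end{proof}

\begin{lem}\label{l:local}
There is a constant $c_1>0$ with the following property. For $u\in\cB$ and $0<r\le1$, there is an event $F$, determined by the first block, such that $\Pr(F)\le C\exp(-cr/\eps)$ and
\[
\{|\hu-u|>r\}\subset F\cup\{|\hU(u)|\ge c_1r\}.
\]
\end{lem}

\begin{proof}
Choose $a\in(0,1)$ with $ac_0^{-3}+4a^2c_0^{-1}\le c_0/24$. Call a cluster small if $m_i\le\eps s/a$. The other clusters together have at most $as/\eps\le aN$ members. Let $\sum'$ denote summation over the members of the small clusters in the first block.

For a unit vector $v$, the sum of $E\{f_{ij}(0\mid X_{ij})(X_{ij}^Tv)^2\}$ over the first block is at least $c_0N/12$. The clusters that are not small contribute at most $aNc_0^{-3}$. The events $|X_{ij}^Tv|<2a$ contribute at most $4a^2Nc_0^{-1}$. Hence
\begin{equation}\label{eq:mass}
{\sum}'E\{f_{ij}(0\mid X_{ij})I(|X_{ij}^Tv|\ge2a)\}\ge c_0^3N/24 .
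\end{equation}
Define the count
\[
Z_v={\sum}'\Delta_{ij}I(|X_{ij}^Tv|\ge2a)\,I\{0<\operatorname{sgn}(X_{ij}^Tv)(e_{ij}-bX_{ij}^Tu)<abr\}.
\]
On the interval in the last indicator, the density is at least $f_{ij}(0\mid X_{ij})-C\eps^{3/4}$, and $\Pr(\Delta_{ij}=1\mid T_{ij},X_{ij})\ge c_0$. By \eqref{eq:mass}, $EZ_v\ge c_2Nbr=c_2sr$ for a constant $c_2>0$. The variable $aZ_v/(\eps s)$ is a sum of independent terms in $[0,1]$, one for each cluster. Chernoff's lower tail bound gives
\[
\Pr(Z_v\le c_2sr/2)\le\exp\{-ac_2r/(8\eps)\}.
\]
Let $F$ be the union of these events as $v$ ranges over a fixed finite $ac_0$-net of the unit sphere.

Let $\tilde v$ be any unit vector and $v$ a nearest point of the net, so that $|X_{ij}^T(\tilde v-v)|\le a$. Every member makes a nonnegative contribution to $\tilde v^T\{\hU(u+r\tilde v)-\hU(u)\}$. For a member counted by $Z_v$, the indicator in \eqref{eq:score} changes between $u$ and $u+r\tilde v$. Such a member also has $|X_{ij}^T\tilde v|\ge a$ and $\widehat w_{ij}\ge1$, so it contributes at least $a/s$. With $c_1=ac_2/2$, we conclude that outside $F$
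\[
\tilde v^T\{\hU(u+r\tilde v)-\hU(u)\}\ge c_1r\qquad\text{for all }|\tilde v|=1 .
\]

Suppose in addition that $|\hU(u)|<c_1r$. Then $\tilde v^T\hU(u+r\tilde v)>0$ for every unit vector $\tilde v$. The subgradient inequality gives
\[
\cM\{\alpha_0+b(u+t\tilde v)\}>\cM\{\alpha_0+b(u+r\tilde v)\}\qquad\text{for all }t>r.
\]
Thus minimizers of $\cM$ exist, and all of them lie within distance $br$ of $\alpha_0+bu$. This ball is contained in $|\alpha-\alpha_0|\le c_0$, so $|\hu-u|\le r$.
\end{proof}

\begin{lem}\label{l:transfer}
For $u\in\cB$ and $0<r\le1$,
\[
E\left[\rho(u)\,I(\cE)\,I(|\hu-u|>r)\right]\le C\min\{1,(\eps/r)^{3/2}\}\,\varpi(u).
\]
\end{lem}

\begin{proof}
We suppress the argument $u$. With $F$ from Lemma \ref{l:local}, put $\xi_0=(r/\eps)I(F)$, so that $E\xi_0^2\le C$. With the $\xi_l$ from Lemma \ref{l:km}, define $\zeta=1+|U|/\eps$ and
\[
\Xi_1=\sum_g(\tr\nabla U^{(g)})^p,\quad
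\Xi_2=\sum_g(1+|U^{(g)}-EU^{(g)}|)^{p+3},\quad
\Xi_3=1+\sum_{l\ge0}\xi_l^{3/2}.
\]
Since $\nabla U$ is positive semidefinite, $\det\nabla U\le C\Xi_1$. By \eqref{eq:mean},
\[
c|u|\le1+|EU|\le1+|U|+\sum_g|U^{(g)}-EU^{(g)}|,
\]
so $(1+|u|)^{p+3}\le C\zeta^{p+3}\Xi_2$. On $\cE$, Lemmas \ref{l:km} and \ref{l:local} give
\[
I(|\hu-u|>r)\le I(F)+\Big(\frac{|\hU|}{c_1r}\Big)^{3/2}\le C(\eps/r)^{3/2}(1+|u|)^{2}\zeta^{2}\,\Xi_3 .
\]
The indicator on the left is at most one, so $(\eps/r)^{3/2}$ may be replaced by its minimum with one in the resulting bound. As $\kappa$ is a Schwartz function, $\kappa_\eps(U)\zeta^{p+5}\le C\varpi_\eps(U)$. The expectation in the lemma is therefore at most
\[
C\min\{1,(\eps/r)^{3/2}\}\,\varpi(u)\,E\{\varpi_\eps(U)\,\Xi_1\Xi_2\Xi_3\}.
\]

Expand $\Xi_1\Xi_2\Xi_3$ into a bounded number of nonnegative products $\Pi$. Each $\Pi$ involves at most $1+1+3=5$ blocks. Let $g$ be a block that it does not involve. Condition on all the other blocks, and apply the second claim of Lemma \ref{l:llt} to $U^{(g)}-EU^{(g)}$. This gives $E\{\varpi_\eps(U)\Pi\}\le CE\Pi$.

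It remains to bound $E(\Xi_1\Xi_2\Xi_3)$. The variable $\tr\nabla U^{(g)}$ is a sum of independent terms in $[0,C]$, and its mean is at most $C$ by \eqref{eq:z}. It thus has a bounded exponential moment. Hoeffding's inequality and $\sum_i(m_i/s)^2=1$ bound every moment of $|U^{(g)}-EU^{(g)}|$. Hence $\Xi_1$ and $\Xi_2$ are bounded in $L_8$. Since $E\xi_l^2\le C$, the variable $\Xi_3$ is bounded in $L_{4/3}$. H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $A$ be a convex Borel set other than $\emptyset$ and $\mathbb{R}^p$, and let $d(u)$ be the distance from $u$ to its boundary. Let $A'$ be either $A$ or its complement. If $u\in A'$ and $\hu\notin A'$, then $|\hu-u|\ge d(u)$. Since $\int\rho\le1$ for every sample,
\[
I(\hu\in A')\ge\int_{A'\cap\cB}\rho(u)\,du-I(\cE^c)-\int_{\cB}\rho(u)\,I(\cE)\,I\{|\hu-u|\ge d(u)\}\,du .
\]
Take expectations. By Lemma \ref{l:dens} and the bound $\int_{\cB^c}\varphi_\Gamma\le C\eps$, the first term has mean at least $\int_{A'}\varphi_\Gamma-C\eps$. The second has mean at most $C\eps$. The boundary of $A$ is a null set, so we may apply Lemma \ref{l:transfer} to the third term with $r=\min\{d(u)/2,1\}$. This yields
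\begin{equation}\label{eq:last}
\Pr(\hu\in A')\ge\int_{A'}\varphi_\Gamma(u)\,du-C\eps-C\int\min[1,\{\eps/d(u)\}^{3/2}]\,\varpi(u)\,du .
\end{equation}

We use the following fact \citep[Corollary 3.2]{bhattacharya1976}. A standard normal vector $Z$ in $\mathbb{R}^p$ lies within distance $r$ of the boundary of any convex set with probability at most $C_pr$. Let $Z_0$ be an independent standard normal scalar. The vector $Z/|Z_0|$ has the multivariate Cauchy density, which is at least $c\varpi$. Conditioning on $Z_0$ and applying the fact to the convex set $|Z_0|A$ gives
\[
\int_{\{d\le r\}}\varpi(u)\,du\le Cr\,E|Z_0|\le Cr\qquad\text{for all }r>0.
\]
The last integral in \eqref{eq:last} is therefore at most $\int_0^1C\eps t^{-2/3}\,dt=3C\eps$.

We have shown that $\Pr(\hu\in A')\ge\int_{A'}\varphi_\Gamma-C\eps$ both for $A'=A$ and for $A'=A^c$. These two inequalities give \eqref{eq:main}.
\end{proof}

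\begin{proof}[Proof of Theorem \ref{t:lower}]
Constants now depend only on $\tau$, and $\eps$ need not be small. Consider the two laws of Section 4, and set $c_0=a_\tau^2$ and $L=t_0+\exp(a_\tau)$. On $[-c_0,c_0]$, the error density equals $1$ under Law 1 and $(1+e)^{-1/2}$ under Law 2. Under both laws, $\Pr(e_{ij}\le0)=\tau$, $y(L)\ge a_\tau$ and $J=1$.

Let $K_i$ be the number of negative errors in cluster $i$. Under both laws $\omega_i=K_i-\tau m_i$, and $2a_\tau^2\le\Omega\le1$. The model and all four conditions therefore hold, with the same $\Gamma=\Omega$. The smallest minimizer of $\cM$ is the $k$th smallest error, where $k=\lceil\tau N\rceil$. Let $d_1$ and $d_2$ be the Kolmogorov distances between $\hu$ and $\mathcal N(0,\Omega)$ under the two laws.

\emph{Curvature.} The map $e\mapsto e+e^2/4$ is increasing on $[-1,1]$. The probability of $\hu\le1$ under Law 1 thus equals that of $\hu\le1+b/4$ under Law 2. It follows that
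\begin{equation}\label{eq:curv}
d_1+d_2\ge\Pr\{1<\mathcal N(0,\Omega)\le1+b/4\}\ge cb .
\end{equation}

\emph{Reduction to the linear term.} Work under Law 1. Put $K=\sum_iK_i$ and $S=(\tau N-K)/s$, so that $ES^4\le C$. Condition on the signs of all the errors. If $K<k$, then $b\hu$ is the $(k-K)$th smallest of $N-K$ independent uniform variables on $(0,1-\tau)$. If $K\ge k$, then $-b\hu$ is the $(K-k+1)$th smallest of $K$ independent uniform variables on $(0,\tau)$.

The $l$th smallest of $r$ independent standard uniform variables has mean $l/(r+1)$ and variance at most $l/(r+1)^2$. Here $k-K=sS+O(1)$, $K=N(\tau-bS)$ and $1/s\le b$. On the event $b|S|\le a_\tau$, we obtain in both cases
\[
E(\hu\mid\text{signs})=S+O\{b(1+S^2)\},\qquad \Var(\hu\mid\text{signs})\le Cb(1+|S|).
\]
The complementary event has probability at most $Cb^2$. By Taylor's formula, every Schwartz function $g$ satisfies
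\begin{equation}\label{eq:smooth}
|Eg(\hu)-Eg(S)|\le C_g\,b .
\end{equation}

\emph{Skewness.} Expand the cube of $K_i-\tau m_i$ and separate the triples of distinct members. This gives $E(K_i-\tau m_i)^3=2a_\tau^3m_i^3+O(m_i^2)$. Also $|K_i-\tau m_i|\le m_i$ and $\sum_i(m_i/s)^4\le\eps$. Hence, for $0<t\le1/2$,
\[
\log Ee^{\mathrm itS}=-\Omega t^2/2+\mathrm it^3\{a_\tau^3\eps/3+O(b)\}+O(t^4\eps).
\]
There is thus a constant $t_1>0$ such that $E\sin(tS)\ge ct^3\eps-Cb$ for $0<t\le t_1$.

Choose a nonzero smooth function $\beta\ge0$ with compact support in $(0,t_1)$, and put $g(x)=\int\sin(tx)\beta(t)\,dt$. This is an odd Schwartz function, so it has mean zero under $\mathcal N(0,\Omega)$. Moreover, $Eg(S)\ge c\eps-Cb$. Integration by parts and \eqref{eq:smooth} give
\[
d_1\int|g'(x)|\,dx\ge|Eg(\hu)|\ge c\eps-Cb .
\]
Combining this with \eqref{eq:curv}, we get $\eps\le C(d_1+d_2)$. One of the two laws therefore has the required property.
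\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wald}]
Let $\mathcal W_N^0$ be the Wald statistic with $V_N$ in place of $\widehat V$. The event $\mathcal W_N^0\le x$ says that $N^{1/2}(\ha-\alpha_0)$ lies in a fixed convex set. By Theorem \ref{t:upper}, its probability is within $C\eps$ of $\Pr(\chi_q^2\le x)$. When $\|V_N^{-1/2}\widehat VV_N^{-1/2}-I_p\|\le\delta$, we have
\[
\mathcal W_N^0/(1+\delta)\le\mathcal W_N\le\mathcal W_N^0/(1-\delta).
\]
The product of $x$ and the $\chi^2_q$ density at $x$ is bounded. Hence $\Pr\{(1-\delta)x<\chi_q^2\le(1+\delta)x\}\le C\delta$ uniformly in $x\ge0$, and the result follows.
\end{proof}

\end{document}
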